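\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\bm{X}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\ph}{\hat p}
\newcommand{\Ga}{\mathrm{Ga}}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf #1.}\ \ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Short Proofs of Dominance for Bayesian Predictive Densities in a Chi-squared Model with an Auxiliary Normal Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns Kullback--Leibler prediction of a Chi-squared variable when the data are a second Chi-squared variable and a normal vector with the same unknown scale. Hamura and Kubokawa (2020) proved three theorems showing that hierarchical shrinkage priors improve on the noninformative prior in this problem. We obtain all three, with their equality cases, from two short and self-contained arguments. The first theorem reduces to the fact that a concave function vanishing at the origin changes sign at most once. The other two follow together from a Neyman--Pearson comparison of two uniform variables, which needs no restriction on the degrees of freedom and shows that the condition on the hyperparameter is also necessary.
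\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let
\[
\X \sim \mathrm{N}_p(\bmu, \eta^{-1} I_p), \qquad V \sim \eta^{-1}\chi^2(n_1), \qquad W \sim \eta^{-1}\chi^2(n_2)
\]
be independent. The integer $p \ge 1$ and the real numbers $n_1, n_2 > 0$ are given, while $\bmu \in \mathbb{R}^p$ and $\eta > 0$ are unknown. Having seen $(\X, V)$, one reports an estimate $\ph(\cdot; \X, V)$ of the density $p_2(\cdot \mid \eta)$ of $W$ and incurs the risk
\[
R((\bmu, \eta), \ph) = E\Big[ \log \frac{p_2(W \mid \eta)}{\ph(W; \X, V)} \Big].
\]
One estimate dominates another if its risk is nowhere larger and somewhere smaller.

The Bayesian predictive density is the posterior mean of $p_2(\cdot \mid \eta)$. We denote it by $\ph_0$ when the prior is $\pi_0(\bmu, \eta) = \eta^{-1}$, and by $\ph_{b,a}$ when the prior is
\[
\pi_{b,a}(\bmu, \eta) = \int_0^1 \mathrm{N}_p\Big( \bmu \,\Big|\, \bm{0}, \frac{1-\gamma}{\gamma\eta} I_p \Big) (1-\gamma)^{b-1} (\gamma\eta)^{-a-1} \, d\gamma, \qquad b > 0, \quad a < p/2,
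\]
a family used by Maruyama and Strawderman (2012). Since $\ph_0$ ignores $\X$, its domination by $\ph_{b,a}$ is a predictive counterpart of the theorem of Stein (1964) on estimating a normal variance.

Hamura and Kubokawa (2020), referred to below as HK, established such domination in three theorems, each with its own argument. Their Theorem 3.1 treats $b = n_1/2$. Its proof expands a bound on the risk difference as a Poisson mixture and rewrites the terms by a hypergeometric identity. It then finds their signs from their limit and their successive differences, with the help of an auxiliary function that is integrated by parts twice. Their Theorem 3.2 treats $b = 1$, $0 \le a < p/2$, $n_1 > 2$, and rests on the monotonicity of a ratio of beta quantile functions, quoted from Kato (2009). Their Theorem 3.3 treats $b = 1$, $a = p/2 - 1 \ge 0$, by a series expansion and an inequality derived from Gauss's multiplication formula.

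We prove all three theorems without hypergeometric functions, quantile comparisons or gamma function inequalities. For $b = n_1/2$, we write HK's bound directly as a Laplace transform in the noncentrality parameter, and the sign pattern of the integrand can then be read off. For $b = 1$, HK evaluate the two terms of the risk difference separately. We keep them on one probability space, where they are the expected logarithms of two test statistics with the same null distribution, and one of the two statistics gives the most powerful tests. The predictive densities are described in Section \ref{sec:densities}, the theorems are stated in Section \ref{sec:dominance}, and everything is proved in the Appendix.

The tools are classical, and our contribution is their use in this problem. The comparison for $b = 1$ is modelled on the fact that the power of the $F$ test increases with the denominator degrees of freedom; see Ghosh (1973) and Das Gupta and Perlman (1974). Merhav and Sason (2020) give many applications of Frullani's integral to expected logarithms. The sign change step is the simplest case of variation diminishing (Karlin (1968)). It is common in variance estimation, a recent example being Maruyama (2026), and HK also use a single sign change, for their successive differences. Finally, Arab, Oliveira and Wiklund (2020, Theorem 2) proved the monotonicity of the beta quantile ratio for all positive parameters, by a case analysis of sign patterns. Inserting their result in HK's proof is another, longer, way to remove the assumption $n_1 > 2$.

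\section{Bayesian Predictive Densities}
\label{sec:densities}
Throughout, let
\[
k = n_1/2, \qquad l = n_2/2, \qquad m = p/2, \qquad \alpha = m - a > 0, \qquad T = \|\X\|^2,
\]
and discard the null event $T = 0$. Write $\Ga(j)$ for the gamma distribution with shape $j$ and unit scale. The ratio of a $\Ga(\alpha)$ variable to an independent $\Ga(j)$ variable has density
\[
f_j(y) = \frac{y^{\alpha-1} (1+y)^{-\alpha-j}}{B(\alpha, j)}, \qquad y > 0,
\]
and we call its distribution function $F_j$. The next two propositions put the formulas of Section 2 of HK in the form that we need.

\begin{prp}
\label{prp:flat}
The prior $\pi_0$ yields
\begin{equation}
\ph_0(w; \X, V) = \frac{V^k w^{l-1}}{B(k,l) (V+w)^{k+l}}. \label{eq:flat}
\end{equation}
\end{prp}

\begin{prp}
\label{prp:ratio}
Let $H(\rho) = \int_0^\infty (1+\rho y)^l f_{k+l}(y) \, dy$ for $0 \le \rho \le 1$. The priors $\pi_{k,a}$ and $\pi_{1,a}$ yield
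\begin{align}
\frac{\ph_{k,a}(w; \X, V)}{\ph_0(w; \X, V)} &= \Big( \frac{T+V}{T+V+w} \Big)^{\alpha} H\Big( \frac{V+w}{T+V+w} \Big), \label{eq:ratio_k} \\
\frac{\ph_{1,a}(w; \X, V)}{\ph_0(w; \X, V)} &= \frac{F_{k+l}(T/(V+w))}{F_k(T/V)}. \label{eq:ratio_1}
\end{align}
\end{prp}

The risk of $\ph_0$ is finite, because $W$, $\log V$ and $\log(V+W)$ are integrable. The gain from using $\ph_{b,a}$ is therefore
\begin{equation}
\Delta = R((\bmu,\eta), \ph_0) - R((\bmu,\eta), \ph_{b,a}) = E\Big[ \log \frac{\ph_{b,a}(W; \X, V)}{\ph_0(W; \X, V)} \Big]. \label{eq:gain}
\end{equation}

\section{Dominance Conditions}
\label{sec:dominance}
We begin with $b = n_1/2$. In our notation, HK's constants are
\[
(c_1, c_2) =
\begin{cases}
\displaystyle \Big( \frac{\Gamma(k)\Gamma(k+l+\alpha)}{\Gamma(k+l)\Gamma(k+\alpha)} - 1, \ 1 \Big), & l \le 1, \\[3mm]
\displaystyle \Big( \frac{\alpha}{k+l-1}, \ l \Big), & l > 1.
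\end{cases}
\]
With $\psi$ the digamma function, their Theorem 3.1 reads as follows.

\begin{thm}
\label{thm:k}
Let $b = n_1/2$, and let $a < p/2$ be such that
\begin{equation}
\frac{\alpha}{c_2} \{ \psi(k+l+m) - \psi(k+m) \} \le \int_0^1 \frac{(1-x)^{k+l+m-1}}{x} \{ 1 - (1+c_1 x)^{-k-l} \} \, dx. \label{eq:condition}
\end{equation}
Then $\Delta \ge 0$ at every $(\bmu, \eta)$, and $\Delta > 0$ whenever $\bmu \ne \bm{0}$.
\end{thm}

The constants come from a lower bound on $H$. That bound is HK's Lemma 5.2, which adapts an argument of Boisbunon and Maruyama (2014). We keep it and prove it again below. It is exact when $n_2 = 2$, so we also recover HK's Corollary 3.2(i).

\begin{cor}
\label{cor:two}
For $b = n_1/2$, $a < p/2$ and $n_2 = 2$, domination of $\ph_0$ by $\ph_{b,a}$ is equivalent to \eqref{eq:condition}.
\end{cor}

We turn to $b = 1$. Part (i) of the next theorem is HK's Theorem 3.2 without the hypothesis $n_1 > 2$, and part (ii) is its converse.

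\begin{thm}
\label{thm:one}
Let $b = 1$ and $a < p/2$, with $n_1, n_2 > 0$ arbitrary.
\begin{itemize}
\item[{\rm (i)}] If $a \ge 0$, then $\Delta \ge 0$ at every $(\bmu, \eta)$, and $\Delta = 0$ exactly when $a = 0$ and $\bmu = \bm{0}$.
\item[{\rm (ii)}] If $a < 0$, then $\Delta < 0$ at $\bmu = \bm{0}$.
\end{itemize}
Thus $\ph_{1,a}$ dominates $\ph_0$ if and only if $a \ge 0$.
\end{thm}

HK's Theorem 3.3 is now the case $a = p/2 - 1$ of part (i) and needs no separate proof.

\begin{cor}
\label{cor:closed}
Let $p \ge 2$, $b = 1$ and $a = p/2 - 1$. Then $\Delta \ge 0$ at every $(\bmu, \eta)$, and $\Delta = 0$ exactly when $p = 2$ and $\bmu = \bm{0}$.
\end{cor}

\section{Appendix}
Section \ref{subsec:lemmas} contains two elementary lemmas, and Section \ref{subsec:proofs} contains the proofs of the results stated above. Beyond these lemmas we use only calculus, Jensen's inequality and textbook facts about the normal, gamma, Dirichlet and noncentral Chi-squared distributions.

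\subsection{Lemmas}
\label{subsec:lemmas}
The first lemma is Frullani's integral.

\begin{lem}
\label{lem:frullani}
For random variables $0 < Y_1 \le Y_2$,
\[
E\Big[ \log \frac{Y_2}{Y_1} \Big] = \int_0^\infty \big( E[e^{-tY_1}] - E[e^{-tY_2}] \big) \frac{dt}{t}.
\]
\end{lem}

\begin{pf}{Proof}
By Tonelli's theorem, both sides equal $E\big[ \int_{Y_1}^{Y_2} \int_0^\infty e^{-ty} \, dt \, dy \big]$.
\end{pf}

The second is an integrated form of the Neyman--Pearson lemma, which can also be viewed as a rearrangement inequality.

\begin{lem}
\label{lem:np}
Under a probability measure $Q$, let $U$ and $U'$ each be uniform on $(0,1)$, with $Q(U \ne U') > 0$. Let $P$ be a probability measure with $dP/dQ = L(U)$, where $L \colon (0,1) \to (0,\infty)$, and let $\log(U/U')$ be $P$-integrable. Then $E_P[\log(U/U')]$ is positive if $L$ is strictly increasing, zero if $L$ is constant, and negative if $L$ is strictly decreasing.
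\end{lem}

\begin{pf}{Proof}
Put $\Phi(u) = \int_u^1 L(x) \, dx/x$. By Tonelli's theorem, $\int_0^1 \Phi(u) \, du = \int_0^1 L(x) \, dx = 1$, so $E_Q[\Phi(U)] = E_Q[\Phi(U')] = 1$. Hence
\[
E_P\Big[ \log \frac{U}{U'} \Big] = E_Q\Big[ L(U) \log \frac{U}{U'} + \Phi(U) - \Phi(U') \Big] = E_Q\Big[ \int_{U'}^{U} \frac{L(U) - L(x)}{x} \, dx \Big].
\]
The inner integral is oriented, and has the asserted sign both when $U' < U$ and when $U' > U$.
\end{pf}

\subsection{Proofs}
\label{subsec:proofs}

\begin{pf}{Proof of Propositions \ref{prp:flat} and \ref{prp:ratio}}
Let $g_{j,u}$ be the gamma density with shape $j$ and rate $u/2$. Under $\pi_{b,a}$, the law of $\X$ given $(\gamma, \eta)$ is $\mathrm{N}_p(\bm{0}, (\gamma\eta)^{-1} I_p)$. The posterior density of $\eta$ is therefore proportional to $h(\eta) g_{k,V}(\eta)$, where
\[
h(\eta) = \frac{(\eta T/2)^{\alpha}}{\Gamma(\alpha)} \int_0^1 (1-\gamma)^{b-1} \gamma^{\alpha-1} e^{-\gamma\eta T/2} \, d\gamma.
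\]
Under $\pi_0$ it is $g_{k,V}(\eta)$. Multiplying out the densities gives
\[
p_2(w \mid \eta) \, g_{k,V}(\eta) = \frac{V^k w^{l-1}}{B(k,l)(V+w)^{k+l}} \, g_{k+l,V+w}(\eta).
\]
Integrating this identity over $\eta$ proves \eqref{eq:flat}. Integrating it against $h$ shows that $\ph_{b,a}/\ph_0 = M_{k+l}(V+w)/M_k(V)$, where
\[
M_j(u) = \int_0^\infty h(\eta) g_{j,u}(\eta) \, d\eta = \frac{u^j T^{\alpha}}{B(\alpha,j)} \int_0^1 \frac{(1-\gamma)^{b-1} \gamma^{\alpha-1}}{(u+\gamma T)^{\alpha+j}} \, d\gamma.
\]
If $b = 1$, the substitution $y = \gamma T/u$ gives $M_j(u) = F_j(T/u)$, which proves \eqref{eq:ratio_1}. For any $b$, put $\rho = u/(T+u)$ and substitute $\gamma = \rho y/(1+\rho y)$. Then $u + \gamma T = u(1+y)/(1+\rho y)$, and
\[
M_j(u) = \Big( \frac{T}{T+u} \Big)^{\alpha} \int_0^\infty (1+\rho y)^{j-b} f_j(y) \, dy.
\]
If $b = k$, this integral is $1$ for $j = k$ and $H(\rho)$ for $j = k+l$, which proves \eqref{eq:ratio_k}.
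\end{pf}

The ratios \eqref{eq:ratio_k} and \eqref{eq:ratio_1} are unchanged when $T$, $V$ and $w$ are multiplied by a common constant. From now on we multiply $T$, $V$ and $W$ by $\eta/2$ and keep the same letters. Thus $V \sim \Ga(k)$, $W \sim \Ga(l)$, and $2T$ is noncentral Chi-squared with $p$ degrees of freedom and noncentrality $2\lambda$, where $\lambda = \eta\|\bmu\|^2/2$. Put $S = T+V+W$.

\begin{pf}{Proof of Theorem \ref{thm:k}}
We first check that $c_1 > 0$ and
\begin{equation}
H(\rho) \ge (1+c_1\rho)^{c_2}, \qquad 0 \le \rho \le 1. \label{eq:H}
\end{equation}
The function $H$ increases strictly from $H(0) = 1$ to $H(1) = B(\alpha,k)/B(\alpha,k+l)$. If $l \le 1$, then $H(1) = 1 + c_1$, and \eqref{eq:H} says that the concave function $H$ lies above its chord. If $l > 1$, then $c_1$ is the mean of $f_{k+l}$, and \eqref{eq:H} is Jensen's inequality. By \eqref{eq:ratio_k}, \eqref{eq:gain} and \eqref{eq:H},
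\begin{equation}
\Delta \ge G(\lambda) := c_2 \, E\Big[ \log \frac{S + c_1(V+W)}{S} \Big] - \alpha \, E\Big[ \log \frac{S}{T+V} \Big]. \label{eq:G}
\end{equation}

At $t = x/(1-x)$, $0 < x < 1$, the standard Laplace transforms take the form
\begin{gather*}
E[e^{-tT}] = (1-x)^m e^{-\lambda x}, \qquad E[e^{-tV}] = (1-x)^k, \qquad E[e^{-tW}] = (1-x)^l, \\
E[e^{-t(1+c_1)(V+W)}] = (1-x)^{k+l} (1+c_1 x)^{-k-l}.
\end{gather*}
Since $dt/t = dx/\{x(1-x)\}$, independence and Lemma \ref{lem:frullani}, applied to each term of \eqref{eq:G}, give
\[
G(\lambda) = \int_0^1 e^{-\lambda x} \varphi(x) \frac{(1-x)^{k+l+m-1}}{x} \, dx,
\]
where
\[
\varphi(x) = c_2 \{ 1 - (1+c_1 x)^{-k-l} \} - \alpha \{ (1-x)^{-l} - 1 \}.
\]
Each of the two integrals converges, because both braces are $O(x)$ at $0$ and $k + m > 0$. At $\lambda = 0$, the first expectation in \eqref{eq:G} is thus the right side of \eqref{eq:condition}. The second is $\psi(k+l+m) - \psi(k+m)$, since the logarithm of a $\Ga(j)$ variable has mean $\psi(j)$. So \eqref{eq:condition} says exactly that $G(0) \ge 0$.

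Now $\varphi$ is strictly concave on $[0,1)$ and $\varphi(0) = 0$. Hence there is $x_0 \in [0,1]$ such that $\varphi > 0$ on $(0,x_0)$ and $\varphi < 0$ on $(x_0,1)$. For $\lambda > 0$, the function $e^{-\lambda x} - e^{-\lambda x_0}$ has the same signs, so
\[
G(\lambda) - e^{-\lambda x_0} G(0) = \int_0^1 (e^{-\lambda x} - e^{-\lambda x_0}) \varphi(x) \frac{(1-x)^{k+l+m-1}}{x} \, dx > 0.
\]
Therefore $\Delta \ge G(0) \ge 0$ if $\bmu = \bm{0}$, and $\Delta \ge G(\lambda) > 0$ otherwise.
\end{pf}

\begin{pf}{Proof of Corollary \ref{cor:two}}
Sufficiency is Theorem \ref{thm:k}. For $l = 1$ the function $H$ is affine, so \eqref{eq:H} and \eqref{eq:G} are equalities. Domination then forces $G(0) \ge 0$, which is \eqref{eq:condition}.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:one}}
By \eqref{eq:ratio_1} and \eqref{eq:gain}, we have $\Delta = E[\log(U/U')]$, where
\[
U = F_{k+l}\Big( \frac{T}{V+W} \Big), \qquad U' = F_k\Big( \frac{T}{V} \Big).
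\]
Both are functions of the proportions $(T,V,W)/S$. Let $P_s$ be the law of these proportions when $T$ is replaced by an independent $\Ga(s)$ variable, that is, the Dirichlet distribution with parameters $(s,k,l)$. The actual law of $T$ is the mixture of $\Ga(m+Z)$ over a Poisson variable $Z$ with mean $\lambda$. Hence
\begin{equation}
\Delta = E[d(m+Z)], \qquad d(s) = E_{P_s}[\log(U/U')]. \label{eq:mixture}
\end{equation}
All these expectations converge absolutely, since $1 \ge F_j(y) \ge C_j \min(1,y)^{\alpha}$ for some $C_j > 0$, and gamma and noncentral Chi-squared variables have integrable logarithms.

We apply Lemma \ref{lem:np} with $Q = P_\alpha$ and $P = P_s$. Under $P_\alpha$, both $U$ and $U'$ are uniform by the definition of $F_j$. They differ almost surely: fixing $T/S$ fixes $U$, while $U'$ is then strictly decreasing in $V/S$, which has a conditional density. The ratio of the two Dirichlet densities is
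\[
\frac{dP_s}{dP_\alpha} = \frac{B(\alpha, k+l)}{B(s, k+l)} \Big( \frac{T}{S} \Big)^{s-\alpha},
\]
and $T/S$ is a strictly increasing function of $U$. By the lemma, $d(s)$ has the sign of $s - \alpha$.

Thus $d(m+Z)$ in \eqref{eq:mixture} has the sign of $a + Z$. If $a \ge 0$, it follows that $\Delta \ge 0$, with equality exactly when $a + Z = 0$ almost surely, that is, when $a = 0$ and $\bmu = \bm{0}$. If $a < 0$ and $\bmu = \bm{0}$, then $Z = 0$ and $\Delta = d(m) < 0$.
\end{pf}

\end{document}
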